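\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\br}{\underline{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{The worst-case cost of finding any stabilizing gain matrix $K$ has the exponent of matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable pair $A\in\C^{N\times N}$, $B\in\C^{N\times M}$ admits an open set of matrices $K$ for which $A+BK$ is stable. The classical choice comes from a Lyapunov equation. To lower the cost, Munteanu proposed an explicit alternative built from resolvents of $A$. We determine how far such savings can go for dense matrices in exact arithmetic. For every fixed nonzero $B$ of rank at most $N/4$, an algorithm which uses arithmetic, square roots and comparisons to return \emph{any} stabilizing $K$ needs $\Omega(N^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This holds even if it has to succeed on only one percent of a certain ball of controllable pairs, and no such ball exists when the rank of $B$ is at least $N/2$. The Lyapunov gain and Munteanu's gain both attain the exponent $\omega$. We also construct single-input pairs, with $O(\log N)$-bit entries and polynomially conditioned Gramians, for which every stabilizing gain tells which vertices of a given graph on $N/5$ vertices lie in a triangle.
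\end{abstract}

\section{Introduction}

Consider the linear control system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad A\in\C^{N\times N},\quad B\in\C^{N\times M},\quad M\le N.
\end{equation}
We call $K\in\C^{M\times N}$ a \emph{stabilizing gain} if every eigenvalue of $A+BK$ has negative real part, so that the feedback $u=Kx$ makes all solutions of \eqref{sys} decay exponentially. Suppose that $(A,B)$ is controllable, and write $P^*$ for the conjugate transpose of $P$. A classical stabilizing gain is
\begin{equation}\label{lyap}
K_{\rm Lyap}=-\tfrac12B^*W^{-1},\qquad (A+\rho I)W+W(A+\rho I)^*=BB^*,
\end{equation}
where $\rho>0$ is such that the spectrum of $A+\rho I$ lies in the open right half-plane. Since the equation for $W$ is expensive for large $N$, Munteanu \cite{Mu} introduced the gain
\begin{equation}\label{res}
K_{\rm res}=-B^*\sum_{k=1}^N(A^*+\gamma_kI)^{-1}C^{-1},\qquad C=\sum_{k=1}^NB_k,
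\end{equation}
where $B_k=(A+\gamma_kI)^{-1}BB^*(A^*+\gamma_kI)^{-1}$ and the shifts $0<\gamma_1<\dots<\gamma_N$ are such that the inverses exist. He proved that $C$ is positive definite, that
\begin{equation}\label{loop}
A+BK_{\rm res}=-\Big(\sum_{k=1}^N\gamma_kB_k\Big)C^{-1},
\end{equation}
and that $K_{\rm res}$ is stabilizing.

This raises the question of how cheap a stabilizing gain can be, when the designer is free to choose it. We show that, for general dense pairs, this freedom does not lower the exponent of the cost. The optimal exponent is that of matrix multiplication, and both \eqref{lyap} and \eqref{res} attain it (Theorems \ref{t1} and \ref{t2} below). In finite precision, we reduce triangle detection to the stabilization of polynomially conditioned single-input systems (Theorem \ref{t3}).

The hardness results for stabilization that we know of concern other problems, such as static output feedback \cite{ACNT,Lo} or the number of samples needed when the system is unknown \cite{Ts}. We know of no earlier bound of the present kind for state feedback with known $A$ and $B$. The difficulty is that no particular function of $A$ has to be computed: neither the closed-loop poles nor the size of $K$ are prescribed.

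\section{Theory and the main results}

Below, $\F$ is $\R$ or $\C$, $\|\cdot\|$ is the operator norm, and balls of matrices are taken in the Frobenius norm $\|\cdot\|_F$. The number $\omega$ is the infimum of all $\tau$ such that $n\times n$ complex matrices can be multiplied in $O(n^\tau)$ operations. The \emph{border rank} $\br(n)$ is the least $q$ such that the trilinear form $\tr(Z_1Z_2Z_3)$ on $n\times n$ matrices is a limit of sums of $q$ products $\ell_1(Z_1)\ell_2(Z_2)\ell_3(Z_3)$ of complex linear forms. By Bini's theorem (\cite{Bi}; see also \cite[Lemma 4]{Ch}),
$$\br(n)\ge n^\omega\quad\text{for all }n\ge1.$$
The preprint \cite{OA} gives $\omega\le9/4$, and a later preprint quoted in \cite{Ch} states that equality holds. Our proofs do not depend on the value of $\omega$.

\begin{definition}\label{d}
Fix $B$. An \emph{algorithm} is a computation tree, possibly infinite, whose inputs are the real coordinates of $A\in\F^{N\times N}$. In one \emph{step} it forms two affine combinations $u,v$ of the inputs and earlier results, with arbitrary real constants as coefficients. It then computes one of $uv$, $u/v$, $\sqrt u$, or branches on the sign of $u$. At a leaf it returns a matrix $K\in\C^{M\times N}$ whose real coordinates are such affine combinations. An undefined operation counts as a failure.
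\end{definition}

Thus additions, multiplications by constants and all preprocessing of $B$ are free. The definition covers closed formulas as well as iterations with a stopping test. Our main result is the following.

\begin{theorem}\label{t1}
Let $B\in\F^{N\times M}$ have rank $r\ge1$, and assume that
$$n:=\left\lfloor\frac{N-(2+\sqrt2)\,r}{3}\right\rfloor\ge1 .$$
For every $\eta>0$ there is a closed ball $\mathcal B\subset\F^{N\times N}$ with the following properties. The pair $(A,B)$ is controllable for all $A\in\mathcal B$. For every algorithm, the set of $A\in\mathcal B$ on which it returns a stabilizing gain in fewer than $\frac14\br(n)$ steps has volume less than $\eta\vol\mathcal B$.
\end{theorem}

For a single input, the bound is at least $\frac14\lfloor(N-4)/3\rfloor^\omega$. For every $r\le N/4$, it is at least $\frac14\lfloor N/21\rfloor^\omega$. The ball does not depend on the algorithm, so the bound extends to randomized algorithms by averaging. Moreover, the constants of the algorithm may depend on the ball, so prior knowledge of the norm and conditioning of the data does not help.

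The next theorem shows that the exponent is sharp and that a restriction on the rank is necessary.

\begin{theorem}\label{t2}
\textup{(i)} For every $\tau>\omega$, the gains \eqref{lyap} and \eqref{res} can be computed from any controllable pair in $O(N^\tau)$ arithmetic operations and tests. Consequently, for any number of inputs $1\le M\le N$, the problem of finding a stabilizing gain for every controllable pair has exponent exactly $\omega$.

\textup{(ii)} Let $B\in\F^{N\times M}$ have rank $r\ge N/2$. For every ball $\mathcal B\subset\F^{N\times N}$ and every $\eta>0$, there is an algorithm with no steps which returns a stabilizing gain on a subset of $\mathcal B$ of volume at least $(1-\eta)\vol\mathcal B$.
\end{theorem}

For $K_{\rm Lyap}$, the upper bound in (i) follows at once from Kirrinnis \cite{Ki}. For $K_{\rm res}$ an argument is needed, since \eqref{res} contains $N$ resolvents.

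The closest earlier lower bounds come from algebraic complexity. Baur and Strassen \cite{BS} showed that the determinant has exponent $\omega$. Andrews \cite{An} bounded the cost of every nonzero polynomial that vanishes on the singular matrices in terms of $\br$. His result bears on formulas whose denominators must vanish at uncontrollable pairs, but nothing has to vanish on a compact set of controllable pairs. Chen \cite{Ch} showed that deterministic verification of a real matrix product has exponent $\omega$. In that problem each input has only one correct product, whereas our correct outputs form an unbounded open set.

The ball in Theorem \ref{t1} lies very close to the uncontrollable pairs. Well-conditioned pairs call for a different model, because a tree can locate $A$ in a fine grid and return a stored gain. For such pairs we give a reduction that applies to ordinary programs in finite precision.

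Let $E$ be the adjacency matrix of a simple graph on the vertices $1,\dots,n$. Adding isolated vertices, we assume that $n$ is a power of two. Put $N=5n$, $\theta=n^{-4}$, $\delta=n^{-16}$, $d_k=1+\mathrm ik$ and $D_l=\diag(d_1,\dots,d_l)$, and define
\begin{equation}\label{graph}
F=\begin{pmatrix}0&E&0\\0&0&E\\E&0&0\end{pmatrix},\qquad
\begin{aligned}
A&=\diag(D_n+\delta I,\ D_n-\delta I,\ D_{3n}+\theta F),\\
B&=(1,\dots,1)^\top .
\end{aligned}
\end{equation}
All entries have $O(\log N)$ binary digits.

\begin{theorem}\label{t3}
For all sufficiently large $n$, and uniformly in the graph, the pair \eqref{graph} has the following properties.

\textup{(i)} It is controllable, and the matrix $W$ in \eqref{lyap} with $\rho=1$ satisfies $\|W\|=O(N)$ and $\|W^{-1}\|=O(N^{65})$.

\textup{(ii)} For every stabilizing gain $K=(K_1,\dots,K_N)$ and every vertex $j$,
$$\frac{K_j}{K_{n+j}}=\begin{cases}-1+O(n^{-2})&\text{if $j$ lies in a triangle},\\ +1+O(n^{-2})&\text{otherwise},\end{cases}$$
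with constants independent of $K$.

\textup{(iii)} If $A+BK$ has real spectrum, then $\|K\|\ge2^N$. In particular, $\|K_{\rm res}\|\ge2^N$ for every choice of the shifts.
\end{theorem}

By (ii), a program that stabilizes these pairs in time $T(N)$ finds all vertices lying in triangles in time $T(5n)+O(n^2)$. Only a few leading digits of $2n$ entries of $K$ are needed. To our knowledge, no exponent below $\omega$ is known even for detecting one triangle. Triangle detection was used in a similar spirit by Musco et al.\ \cite{MN} for the accurate approximation of spectral sums; here no accuracy is demanded beyond stability. Parts (i) and (iii) show that $K_{\rm res}$ can be exponentially large when $K_{\rm Lyap}$ is polynomially bounded. This agrees with the known sensitivity of pole placement to the choice of the poles \cite{MX}.

The main idea behind Theorem \ref{t1} is that a stable polynomial is almost constant, in relative terms, near the point $1$, wherever its roots are. If the spectrum of $A$ is concentrated near $1$, the feedback must therefore cancel the variation of the open-loop determinant. We deduce the theorem from this observation and from Lemmas \ref{l1}--\ref{l3}, which are proved right afterwards.

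\begin{proof}[Proof of Theorem \ref{t1}]
Write $B=B'B''$ with $B'\in\F^{N\times r}$. Replacing $B$ by $B'$ and $K$ by $B''K$ costs no steps, so we assume $M=r$. Since $B\neq0$, the matrices $X$ with $(X,B)$ controllable form a nonempty Zariski open set. Choose a closed ball $\Omega$ of such matrices on which $\|X-I\|\le1/2$. For $\varepsilon>0$, the ball
$$\mathcal B_\varepsilon=\{A=I-\varepsilon^2X:\ X\in\Omega\}$$
also consists of matrices that form a controllable pair with $B$. We claim that it has the required property when $\varepsilon$ is small.

Suppose not, and let $L$ be the largest integer smaller than $\br(n)/4$. Then, along a sequence $\varepsilon\to0$, there are algorithms that succeed within $L$ steps for all $X$ in a set $S_\varepsilon\subset\Omega$ of volume at least $\eta\vol\Omega$. We cut each tree after $L$ steps and take $S_\varepsilon$ to be its whole set of successes. In this proof, the constants in $O(\cdot)$ may depend on $N,B,\Omega,\eta$, but not on $\varepsilon$ or on the algorithm.

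\emph{Step 1: a flat function.} For $X\in S_\varepsilon$, let $K=K(X)$ be the output and let $p(s)=\det(sI-A-BK)$. The roots $\mu_k$ of $p$ satisfy $|1-\mu_k|\ge1$. Hence
\begin{equation}\label{flat}
\phi(X):=\frac{p(1+\varepsilon)}{p(1)}=\prod_{k=1}^N\Big(1+\frac{\varepsilon}{1-\mu_k}\Big)=1+O(\varepsilon).
\end{equation}
There are finitely many shapes of trees of depth at most $L$, and each has finitely many real coefficients. By the Tarski--Seidenberg theorem, all the functions $\phi$ belong to one semialgebraic family, with the shape, the coefficients and $\varepsilon$ as parameters.

Apply Lemma \ref{l1} to the real and imaginary parts of $\phi-1$, with $\kappa=\frac14\eta\vol\Omega$. On a subset of $S_\varepsilon$ of positive volume, all derivatives of $\phi$ of orders $1,2,3$ are $O(\varepsilon)$. Choose in this subset a point $X_0$ at which the conclusion of Lemma \ref{l2} also holds. For real increments $H$, expand
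$$f(H)=\log\frac{\phi(X_0+H)}{\phi(X_0)}$$
in a Taylor series. Its cubic part $f_3$ has coefficients $O(\varepsilon)$. Moreover, each entry of $K(X_0+H)$ is congruent to an affine function of $H$ modulo an ideal
$$J=(\ell_1\ell_1',\dots,\ell_L\ell_L'),$$
where the $\ell_i,\ell_i'$ are linear forms.

From now on we treat these expansions as formal power series over $\C$. We may then substitute complex linear forms for the entries of $H$. We keep the notation $f$, $J$, $\ell_i$, $\ell_i'$ after each substitution.

\emph{Step 2: separating the open-loop determinant.} Put $s_0=1$, $s_1=1+\varepsilon$ and $A_0=I-\varepsilon^2X_0$. The matrices $s_0I-A_0=\varepsilon^2X_0$ and $s_1I-A_0=\varepsilon(I+\varepsilon X_0)$ are invertible. Let
$$V_j=(s_jI-A_0)^{-1}B,\quad j=0,1,\qquad m=N-2r .$$
Choose $T\in\C^{N\times m}$ with $T^*T=I$ and $T^*V_0=T^*V_1=0$. Substitute $H=X_0TZT^*$, where $Z$ is an $m\times m$ matrix of variables. This substitution has bounded norm, so $f_3$ still has coefficients $O(\varepsilon)$.

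Since $HV_j=0$, the matrix $A=A_0-\varepsilon^2H$ satisfies $(s_jI-A)V_j=B$. Therefore
$$p(s_j)=\det(s_jI-A)\,\det(I_r-KV_j).$$
As $p(s_j)\ne0$ at $Z=0$, we can define the $r\times r$ matrices of power series
$$G_j=(I_r-K(X_0)V_j)^{-1}(I_r-K(X_0+H)V_j).$$
Put $Q=\varepsilon T^*(I+\varepsilon X_0)^{-1}X_0T=O(\varepsilon)$. Divided by their values at $Z=0$, the determinants of $s_0I-A$ and $s_1I-A$ equal $\det(I+Z)$ and $\det(I+QZ)$, respectively. Thus
\begin{equation}\label{split}
f=\log\det(I+QZ)-\log\det(I+Z)+\log\frac{\det G_1}{\det G_0}.
\end{equation}

\emph{Step 3: removing the feedback.} Modulo $J$ we have $G_j\equiv I_r+g_j(Z)$, where $g_j:\C^{m\times m}\to\C^{r\times r}$ is linear. Choose a subspace $U_\varepsilon$ of codimension $r^2$ on which $g_0=g_1$, and restrict $Z$ to it. Then $G_0\equiv G_1$, so $\det G_1/\det G_0\in1+J$, and the last term of \eqref{split} belongs to $J$. Note that this requires no bound on $K$ or on its derivatives.

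The cubic part of $\log\det(I+Z)$ is $\frac13\tr Z^3$. Comparing cubic parts in \eqref{split}, we find linear forms $\ell_i''$ such that
\begin{equation}\label{cubic}
\Big|\tr Z^3-\sum_{i=1}^L\ell_i(Z)\ell_i'(Z)\ell_i''(Z)\Big|=O(\varepsilon)\|Z\|^3,\qquad Z\in U_\varepsilon .
\end{equation}
A product of three linear forms is a sum of four cubes of linear forms, because
$$24xyz=(x+y+z)^3-(x+y-z)^3-(x-y+z)^3+(x-y-z)^3 .$$
Along a subsequence, orthonormal bases of the $U_\varepsilon$ converge to an orthonormal basis of a subspace $U$ of codimension $r^2$. Writing \eqref{cubic} in these bases shows that the restriction of $\tr Z^3$ to $U$ is a limit of sums of $4L$ cubes. Lemma \ref{l3} now gives $4L\ge\br(n)$, contrary to the choice of $L$.
\end{proof}

It remains to prove the three lemmas. The first is a standard kind of estimate in real algebraic geometry; Chen \cite[Lemma 3]{Ch} uses a second-order version for the same purpose. We rely on the following facts \cite{vdD}. The boundary of a semialgebraic set is a null set. A semialgebraic function is $C^3$ near almost every point of its domain. The partial derivatives of a semialgebraic family again form such families. Finally, the sets in a semialgebraic family meet all lines in a uniformly bounded number of intervals and points.

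\begin{lemma}\label{l1}
Consider a semialgebraic family of real functions, each defined on a subset of a fixed ball. For every $\kappa>0$ there is $\Lambda$ such that, for every member $\psi$ and every $\alpha>0$, the following holds outside a set of volume at most $\kappa$. At each point where $|\psi|\le\alpha$, the function $\psi$ is locally $C^3$, and its partial derivatives of order at most three are bounded by $\Lambda\alpha$.
\end{lemma}

\begin{proof}
Discard the null set where $\psi$ is not locally $C^3$. On a line parallel to the $i$th axis, the set where $|\psi|\le\alpha$ and $\partial_i\psi\ne0$ consists of a bounded number of intervals and points. On each interval $\psi$ is monotone, so the integral of $|\partial_i\psi|$ over it is at most $2\alpha$. By Fubini's theorem and Markov's inequality,
$$\vol\{|\psi|\le\alpha,\ |\partial_i\psi|>t\alpha\}\le c/t,\qquad t\ge1,$$
where $c$ depends only on the family and the ball. Apply the same estimate to the first derivatives with $t\alpha$ in place of $\alpha$, and to the second derivatives with $t^2\alpha$. The exceptional sets have total volume $O(1/t)$. Take $t$ large and $\Lambda=t^3$.
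\end{proof}

The second lemma is a form of Strassen's method of truncating Taylor series \cite{St}.

\begin{lemma}\label{l2}
At almost every input on which an algorithm returns an output within $L$ steps, this output is locally analytic, and there are linear forms $\ell_i,\ell_i'$, $1\le i\le L$, in the increment of the input such that the Taylor series of every output entry is congruent to an affine function modulo $(\ell_1\ell_1',\dots,\ell_L\ell_L')$.
\end{lemma}

\begin{proof}
For each node of depth at most $L$, the inputs that reach it with prescribed signs of its operands form a semialgebraic set. Discard the boundaries of these finitely many sets. Near any remaining input the path is constant, every divisor is nonzero, and every radicand is positive or identically zero. So all results on the path are analytic.

We argue by induction along the path. Tests and square roots of zero need no new generator. For the other steps, write $u=u_0+\tilde u$ and $v=v_0+\tilde v$, where $u_0,v_0$ are the values at the base point. Then
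$$uv=u_0v_0+v_0\tilde u+u_0\tilde v+\tilde u\tilde v,\qquad
\sqrt u=\sqrt{u_0}+\frac{\tilde u}{2\sqrt{u_0}}+\tilde u^2h,$$
with $h$ analytic, and
$$\frac uv=\frac{u_0}{v_0}+\frac w{v_0}-\frac{w\tilde v}{v_0v},\qquad w=\tilde u-\frac{u_0}{v_0}\tilde v .$$
In each case the result is an affine combination of $u,v$ plus a multiple of a product $\xi\xi'$, where $\xi,\xi'$ are linear combinations of $\tilde u,\tilde v$. By induction, $\xi$ and $\xi'$ are congruent to linear forms $\ell_i$ and $\ell_i'$ modulo the earlier generators. Once $\ell_i\ell_i'$ is adjoined to these generators, the new result is congruent to an affine function.
\end{proof}

The last lemma says that $\tr Z^3$ remains hard on every subspace of small codimension. The link between this cubic and $\omega$ is studied in \cite{CHILO}. The idea of passing to a Borel-fixed subspace is taken from the border substitution method of Landsberg and Micha{\l}ek \cite{LM1,LM2}.

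\begin{lemma}\label{l3}
Let $U\subset\C^{m\times m}$ be a subspace of codimension $r^2\ge1$, and assume that $n=\lfloor(m-\sqrt2\,r)/3\rfloor\ge1$. If the restriction of $\tr Z^3$ to $U$ is a limit of sums of $q$ cubes of linear forms, then $q\ge\br(n)$.
\end{lemma}

\begin{proof}
The limits of sums of $q$ cubes in $m^2-r^2$ variables form a Zariski closed set, being the closure of the image of a complex polynomial map. This set is invariant under linear changes of variables. In each standard chart of the Grassmannian, the coefficients of the restriction of $\tr Z^3$ are polynomials in the chart coordinates. Hence the subspaces that satisfy the hypothesis form a nonempty projective variety, which is invariant under conjugation by $GL_m(\C)$.

By Borel's theorem \cite[Theorem 10.4]{Bo}, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. We may therefore assume that $U$ is invariant under conjugation by invertible upper triangular matrices. It is then also invariant under commutators with upper triangular matrices.

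Let $e_{ab}$ denote the matrix units. Under diagonal conjugation, each $e_{ab}$ with $a\ne b$ spans a weight space of its own. Since $U$ is the sum of its intersections with the weight spaces, at most $r^2$ of these units lie outside $U$. Put $d=\lceil\sqrt2\,r\rceil$, so that $m-d\ge3n$. There are $d(d+1)/2>r^2$ pairs $(a,b)$ with $a-b\ge m-d$. Thus $e_{ab}\in U$ for some pair with $a-b\ge3n$.

For $b<i<a$ we get $e_{ib}=[e_{ia},e_{ab}]\in U$. For distinct $i,j$ in $\{b+1,\dots,a\}$ we then get $e_{ij}=[e_{ib},e_{bj}]\in U$. So $U$ contains all matrices supported on a certain principal block of order $3n$ and having there the form
$$\begin{pmatrix}0&Z_1&0\\0&0&Z_2\\Z_3&0&0\end{pmatrix},\qquad Z_1,Z_2,Z_3\in\C^{n\times n}.$$
On these matrices $\tr Z^3=3\tr(Z_1Z_2Z_3)$. The trilinear part of a cube $(\ell_1(Z_1)+\ell_2(Z_2)+\ell_3(Z_3))^3$ is $6\ell_1\ell_2\ell_3$. Taking trilinear parts gives $\br(n)\le q$.
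\end{proof}

We turn to the other two theorems.

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Admissible parameters are cheap to find: one may take $\rho=1+\|A\|_F^2$ and $\gamma_k=k+\|A\|_F^2$. Products and inverses cost $O(N^\tau)$. So does the solution of a uniquely solvable Sylvester equation of order $N$, by \cite{Ki}. This settles \eqref{lyap}.

For \eqref{res}, we use the fact that a transformation to Frobenius form can be computed in $O(N^\tau)$ operations \cite[Corollary 5.2]{NPV}. Thus $A=P\diag(\Phi_a)P^{-1}$, where $\Phi_a$ is the matrix of multiplication by $x$ in $\C[x]/(h_a)$, and the degrees $n_a$ of the polynomials $h_a$ sum to $N$. One division of $h_a$ by $x+\gamma_k$ gives the inverse $u_{ak}$ of $x+\gamma_k$ modulo $h_a$. All the $u_{ak}$ are therefore obtained in $O(N^2)$ operations. The matrix $\sum_k(\Phi_a+\gamma_kI)^{-1}$ represents multiplication by $\sum_ku_{ak}$ and costs $O(n_a^2)$ further operations. Conjugating by $P$ gives $\sum_k(A+\gamma_kI)^{-1}$.

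Next, one product of $N\times N$ matrices gives the coefficients of all the polynomials
$$c_{ab}(x,y)=\sum_{k=1}^Nu_{ak}(x)\,\overline{u}_{bk}(y),$$
where the bar conjugates the coefficients. Identify an $n_a\times n_b$ matrix $(z_{ij})$ with $\sum z_{ij}x^{i-1}y^{j-1}$. Then the $(a,b)$ block of $P^{-1}C(P^{-1})^*$ is $c_{ab}$ times the $(a,b)$ block of $P^{-1}BB^*(P^{-1})^*$, reduced modulo $h_a(x)$ and $\overline h_b(y)$. Fast polynomial arithmetic computes it in $n_an_b(\log N)^{O(1)}$ operations, and $\sum_{a,b}n_an_b=N^2$. A bounded number of products and inversions now yields $K_{\rm res}$.

The matching lower bound for any $M$ is Theorem \ref{t1} with a matrix $B$ of rank one.

(ii) We use the usual high-gain backstepping construction. After constant changes of coordinates and removal of redundant inputs, the system reads
$$\dot x_1=A_{11}x_1+A_{12}x_2,\qquad \dot x_2=A_{21}x_1+A_{22}x_2+u,$$
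with $x_2\in\F^r$; if $r=N$, then $x_1$ is absent. Since $N-r\le r$, the block $A_{12}$ has full row rank for almost all $A$. So there is $\sigma>0$ such that $A_{12}A_{12}^*\ge\sigma I$ outside a subset of $\mathcal B$ of volume at most $\eta\vol\mathcal B$. For constants $g,h>0$, put $z=x_2+gA_{12}^*x_1$ and $u=-hz$. Then
$$\dot x_1=(A_{11}-gA_{12}A_{12}^*)x_1+A_{12}z,\qquad \dot z=-hz+S_1x_1+S_2z,$$
where $S_1,S_2$ are bounded on $\mathcal B$ and independent of $h$. Choose first $g$ and then $h$ large. Then $\|x_1\|^2+\|z\|^2$ is a strict Lyapunov function for all $A\in\mathcal B$ with $A_{12}A_{12}^*\ge\sigma I$. The gain $-h\,[\,gA_{12}^*\ |\ I\,]$ is affine in the real coordinates of $A$, so it takes no steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We first locate the eigenvalues. By Gershgorin's theorem, for each $k\le3n$ the matrix $D_{3n}+\theta F$ has exactly one eigenvalue $\lambda_k$ within $\theta n=n^{-3}$ of $d_k$. Let $R$ be the diagonal matrix with entries $(\lambda_k-d_l)^{-1}$ for $l\ne k$ and $0$ for $l=k$. Then $\|R\|\le2$ and $\|F\|\le n$. An eigenvector $v$ for $\lambda_k$ satisfies $v=v_ke_k+\theta RFv$, where $e_k$ is the $k$th coordinate vector. Hence $v_k\neq0$, and normalizing $v_k=1$ gives
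\begin{equation}\label{series}
v=\sum_{l\ge0}(\theta RF)^le_k,\qquad
\Delta_k:=\lambda_k-d_k=\sum_{l\ge1}\theta^l\,e_k^\top F(RF)^{l-1}e_k .
\end{equation}
Because $F$ is block cyclic, only multiples $l$ of three contribute to $\Delta_k$. The terms with $l\ge6$ sum to $O((\theta n)^6)$. So, for $j\le n$,
$$\Delta_j=\theta^3\sum_{a,b=1}^n\frac{E_{ja}E_{ab}E_{bj}}{(\lambda_j-d_{n+a})(\lambda_j-d_{2n+b})}+O(n^{-18}).$$
Each denominator equals $-(n+a-j)(2n+b-j)(1+O(n^{-3}))$. Every nonzero summand therefore has real part at most $-1/(12n^2)$, and we conclude that
\begin{equation}\label{gap}
|\Delta_j|\ge n^2\delta/13\ \text{ if $j$ lies in a triangle},\qquad
|\Delta_j|=O(n^{-2}\delta)\ \text{ otherwise}.
\end{equation}
In particular, the eigenvalues of $A$ are at mutual distances at least $\delta/2$. They form clusters of at most three points, each cluster within $n^{-3}$ of one of the $d_k$.

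(i) By \eqref{series}, $A$ has an eigenvector matrix $V$ with $\|V-I\|=O(n^{-5/2})$. Hence all entries of $\beta=V^{-1}B$ are $1+O(n^{-2})$. Since the eigenvalues are distinct, the pair is controllable. Let $z_1,\dots,z_N$ be the eigenvalues of $A+I$. Then
$$W=V\diag(\beta)\,\Gamma\,\diag(\beta)^*V^*,\qquad \Gamma_{ab}=\frac1{z_a+\overline z_b},$$
and $\Gamma$ is positive definite, with $\|\Gamma\|\le\tr\Gamma=O(N)$. Cauchy's determinant formula gives
$$(\Gamma^{-1})_{aa}=2\re z_a\prod_{b\ne a}\Big(1+\frac{4\re z_a\re z_b}{|z_a-z_b|^2}\Big).$$
At most two factors come from the cluster of $z_a$, and each is $O(\delta^{-2})$. The product of the others is bounded, because $\sum k^{-2}$ converges. Thus $\|\Gamma^{-1}\|\le\tr\Gamma^{-1}=O(N\delta^{-4})=O(N^{65})$.

(ii) Let $\chi$ and $p$ be the characteristic polynomials of $A$ and $A+BK$, and let $\mu_\pm=d_j\pm\delta$. Taking residues in $p(s)/\chi(s)=1-K(sI-A)^{-1}B$ gives the classical formulas (cf.\ \cite{MX})
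\begin{equation}\label{resid}
K_j=-\frac{p(\mu_+)}{\chi'(\mu_+)},\qquad K_{n+j}=-\frac{p(\mu_-)}{\chi'(\mu_-)} .
\end{equation}
If $K$ is stabilizing, all roots of $p$ are at distance at least $1/2$ from $\mu_\pm$. So are all roots of $\chi$ other than $\mu_+,\mu_-,\lambda_j$. Each of these distant roots contributes a factor $1+O(\delta)$ to the quotient, and hence
$$\frac{K_j}{K_{n+j}}=(1+O(N\delta))\,\frac{(\mu_--\mu_+)(\mu_--\lambda_j)}{(\mu_+-\mu_-)(\mu_+-\lambda_j)}=(1+O(N\delta))\,\frac{\delta+\Delta_j}{\delta-\Delta_j}.$$
The claim follows from \eqref{gap}.

(iii) Take $j=n$ in \eqref{resid}. If all roots of $p$ are real, then $|p(\mu_+)|\ge n^{5n}$. The location of the clusters gives $|\chi'(\mu_+)|\le2\,(n!)^3(2n)!$. Since $e^5/4>32$, Stirling's formula yields
$$|K_n|\ge n^{-O(1)}(e^5/4)^n\ge2^{5n}$$
for large $n$. Finally, the matrix \eqref{loop} is the product of a Hermitian matrix and a positive definite one, so its spectrum is real.
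\end{proof}

\section{Conclusions}

For dense controllable pairs in exact arithmetic, the gain of \cite{Mu} can be evaluated with the best possible exponent, and the same is true of the Lyapunov gain. For large $N$, no other design can save a factor $N^c$, $c>0$, in the worst case. The lower bound uses stability only through \eqref{flat}, so it also holds for discrete-time stabilization: take $A=2I-\varepsilon^2X$, $s_0=2$ and $s_1=2+\varepsilon$.

Our results leave room for better constants, and for faster methods on sparse or otherwise structured systems. Theorem \ref{t1} gives no explicit radius for its ball, and Theorem \ref{t3} is a reduction rather than an unconditional bound. For a fixed $B$ and a prescribed ball, we have shown that the cost can be of order at least $N^\omega$ when $r/N$ is bounded by a constant smaller than $1/(2+\sqrt2)\approx0.29$, while linear operations suffice on most of the ball when $r/N\ge1/2$. We do not know where between these two values the change takes place.

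\end{document}
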